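# Matching Error Bounds for Pure Shuffle Private Counting With a Random Population

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the shuffle model with a random population, users must choose their noise before the number $N$ of participants is known. We study the cost of this for binary counting, over all one-round protocols with a common private-coin randomizer and budget $\epsilon\le1$. The cost is governed by an explicit index $\rho_0$ of the generating function of $N$. Every pure $\epsilon$-private protocol has worst-case mean squared error $\Omega(\rho_0n)-\epsilon^{-2}$ on datasets of at most $n$ users. When $\rho_0$ is below an absolute constant, a protocol that partly hides $N$ achieves error $O(\rho_0n)$. For approximate privacy we obtain bounds that match up to a change of $\delta$. Large binomial and Poisson populations therefore admit pure privacy with centralized accuracy, while a stochastically larger population can force linear error. We also show that the advantage of adaptive over non-adaptive dummies, measured by $\rho_0$, is at most logarithmic, and that this is tight.**

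***Index Terms*—Differential privacy, shuffle model, random population, lower bounds, generating functions.**

## I. Introduction

A trusted curator can count $n$ private bits with mean squared error (MSE) $O(1/\epsilon^2)$, whereas local privacy costs MSE $\Omega(n)$. The shuffle model [2], [3] recovers the curator's accuracy from anonymous messages, because each user needs to supply only a $1/n$ share of the noise [4], [5].

Wang et al. [1] pointed out that users often do not know $n$. They defined shuffle differential privacy (DP) for a random population size $N$ and gave two ways to calibrate multi-message protocols:

a) *Union Bound:* Calibrate the noise to a low quantile of $N$ and charge smaller populations to $\delta$.

b) *Expected Bound:* Compute the failure probability for each population size and average it.

Both analyses remain valid if the server is told $N$. The definition does not require this disclosure. When users send a random number of messages, a few talkative users can resemble many quiet ones. This may permit better protocols, and it obstructs lower bounds, since one cannot condition on a small population that the server cannot recognize.

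We show how much this freedom is worth. For $0\le\gamma<1$, define

$$G(z)=\mathbb E[z^N],\qquad m(z)=\frac{zG'(z)}{G(z)},\qquad \rho_\gamma=\sup_{0<z<1,\;G(z)\ge\gamma}\frac{z}{1+\epsilon^2m(z)}.\tag{1}$$

The results concern one-round binary counting with a common private-coin randomizer, $\epsilon\le1$, and any population law of finite mean.

I. Every $\epsilon$-DP protocol has MSE $\Omega(\rho_0n)-\epsilon^{-2}$ on some dataset of at most $n$ users, regardless of communication or bias (Theorem 1).

II. If $\rho_0$ is below an absolute constant, an unbiased $\epsilon$-DP protocol with polynomial expected communication has MSE $O(\rho_0n)$ for every $n$ (Theorem 2). For $\delta>0$, the index $\rho_\gamma$ gives both bounds, at different values of $\delta$ (Theorems 1 and 3).

III. Binomial and Poisson populations with $\epsilon^2\mathbb E[N]$ above an absolute constant admit pure DP with MSE $O(1/\epsilon^2)$. Yet a stochastically larger population can force MSE $\Omega(n)$. Hence no bound that improves whenever the lower tail shrinks can be tight for pure DP (Section VI).

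IV. With the same dummy parameter $d$, adaptive dummies give an index at most twice that of non-adaptive dummies. They can improve it by a factor $\Theta(\log(2+\mathbb E[N]/d))$, and by no more (Theorem 4).

Sections II and III cover earlier work and definitions. Section IV proves the lower bound and Section V gives the protocol. Sections VI and VII treat particular populations and dummies, and Section VIII concludes.

## II. Related Works

### A. Counting With a Fixed Population

Near-central accuracy under approximate DP was obtained in [4], [5], using the Pólya decomposition of geometric noise [16]. Pure DP with error independent of $n$ was first achieved in [6]. The optimal MSE $O(1/\epsilon^2)$ followed in [7] and, with little communication, in [8].

Our protocol borrows cancelling "flood" messages and Pólya noise from [5]. It borrows the occasional suppression of a user's input, which handles the boundary of the support, from [6], [8]. The new ingredient is a multiscale flood distribution fitted to the law of $N$.

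### B. Random Participation and Lower Bounds

The closest work is [1]. Random and shuffled check-ins [9], [10] give amplification bounds under independent participation. Feldman, McMillan and Talwar [11] mask batch sizes with dummies to preserve amplification by sampling. Robust shuffle privacy [12] demands a guarantee for each sufficiently large population, rather than for a mixture of populations.

Linear MSE lower bounds in the local model are due to [13], [14]. Ghazi et al. [6] proved a communication lower bound by comparing the moment generating functions of a user's messages. Lemma 1 starts from the same factorization and uses it to change the population law. We know of no earlier matching bounds for general population laws when the size may be hidden.

## III. Preliminaries

Throughout, $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants, and TV is total variation distance.

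### A. Shuffle Privacy With Random Population

User $i$ holds $x_i\in\{0,1\}$. As in [1], we condition on the participation of user 1. The other participants form a random finite set $M$, whose law is arbitrary but does not depend on the data. Write $K=|M|$, $N=K+1$ and $p_k=\Pr[K=k]$, and assume $\mathbb E[N]<\infty$.

Each participant applies the same randomizer $R$ with independent private coins and obtains a finite multiset of messages. The server sees only the union of these multisets, called the *view*, and estimates the sum of the participants' bits. The protocol may depend on the law of $M$, but not on its realization.

*Definition 1 ([1, Definition 5 and Section VI]).* A protocol is $(\epsilon,\delta)$-DP if, for all $x_2,x_3,\ldots$, the laws $V_0,V_1$ of the view under $x_1=0,1$ satisfy $V_b(A)\le e^\epsilon V_{1-b}(A)+\delta$ for all events $A$ and $b\in\{0,1\}$. These laws include the randomness of $M$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

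Under exchangeable participation, this guarantee covers every user. Let $\mathrm{Err}(n)$ be the largest MSE of the protocol when it is run on a fixed dataset of at most $n$ bits.

### B. Tilted Populations

For $0<z<1$, let $\Pr_z[N=n]=\Pr[N=n]z^n/G(z)$. This law has mean $m(z)\ge1$ and variance $zm'(z)$, so $m$ is nondecreasing. Jensen's inequality gives

$$\frac{G(\theta z)}{G(z)}=\mathbb E_z[\theta^N]\ge\theta^{m(z)}\qquad(0<\theta\le1/z).\tag{2}$$

Letting $z\to1$ in (1) shows that $\rho_\gamma\ge1/(1+\epsilon^2\mathbb E[N])$.

## IV. Lower Bound for Arbitrary Protocols

Suppose the server keeps a view $Y$ with probability $w^{|Y|}$. This probability factorizes over users, so conditioning on keeping the view tilts the population toward small sizes. We first derive a privacy statement for the tilted users and then transfer it to real ones.

Let $\mu_b$ be the law of $R(b)$. We write $\mu*\nu$ for the law of a union of independent multisets, and $\mu^k$ for the $k$-fold union.

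### A. Tilting the Protocol

*Lemma 1.* Let $0<z<1$, and let the protocol be $(\epsilon,\delta)$-DP with $\delta\le\epsilon G(z)/100$. There are laws $\tilde\mu_0,\tilde\mu_1$ with $\mu_0\ge z\tilde\mu_0$ and $\mu_1\ge(z/3)\tilde\mu_1$ such that, for every integer $1\le s\le1/\epsilon$, the laws

$$P_b=\tilde\nu*\tilde\mu_b^{\,s},\qquad\text{where }\ \tilde\nu=\sum_k\Pr\nolimits_z[K=k]\,\tilde\mu_0^{\,k},$$

satisfy $\mathrm{TV}(P_0,P_1)\le0.9$.

*Proof.* Put $y_b=\mathbb E[w^{|R(b)|}]$, with $0^0=1$. If $\Pr[R(0)=\emptyset]\ge z$, take $w=0$. Otherwise use continuity to choose $w\in(0,1)$ with $y_0=z$. In either case $y_0\ge z$.

Give all other users the bit 0. When $x_1=b$, the expectation of $w^{|Y|}$ is $G(y_0)y_b/y_0$. The DP inequalities extend to tests with values in $[0,1]$, so

$$\tfrac13\le e^{-\epsilon}\left(1-\tfrac{\epsilon}{100}\right)\le\frac{y_1}{y_0}\le e^\epsilon+\tfrac{\epsilon}{100}\le e^{1.01\epsilon}.$$

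Define $d\tilde\mu_b=w^{|Y|}d\mu_b/y_b$. Then $\mu_b\ge y_b\tilde\mu_b$, which gives both dominations. If $w=0$, then $\tilde\mu_0=\tilde\mu_1$ and we are done.

Otherwise, apply DP to $f(Y)w^{|Y|}$ for any $0\le f\le1$ and divide by $G(z)$:

$$(\tilde\nu*\tilde\mu_0)(f)\le e^{2.01\epsilon}(\tilde\nu*\tilde\mu_1)(f)+\epsilon/100.$$

This inequality survives convolution with any fixed law. Replacing $s$ users one at a time gives $P_0(f)\le8P_1(f)+0.08$. Thus $P_0(f)-P_1(f)\le\frac78P_0(f)+0.01<0.9$. □

### B. Returning to Real Users

A large group of real users can absorb a few tilted ones, and it can also supply them. Part a) below is the standard averaged likelihood ratio calculation for shuffling (see, e.g., [15]).

*Lemma 2.* Let $\mu\ge y\tilde\mu$ with $0<y<1$, and let $L\ge1$ and $r,a\ge0$ be integers.

a) $\mathrm{TV}(\mu^L*\tilde\mu^r,\mu^{L+r})\le\frac r2\sqrt{\frac{1-y}{yL}}$.

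b) If $a\le yL/2$, some law $\sigma$ satisfies $\mathrm{TV}(\sigma*\tilde\mu^a,\mu^L)\le4/(yL)$.

*Proof.* a) The density $g=d\tilde\mu/d\mu$ has mean 1 and is at most $1/y$, so its variance is at most $(1-y)/y$. Place one tilted user at a uniform position among $L+1$ users. The likelihood ratio against $L+1$ real users is an average of independent copies of $g$. Cauchy–Schwarz gives the case $r=1$, and the triangle inequality gives the rest.

b) Write $\mu=y\tilde\mu+(1-y)\mu'$. Among $L$ users, the number drawn from $\tilde\mu$ is $\mathrm{Binomial}(L,y)$. By Chebyshev's inequality it is below $a$ with probability at most $4/(yL)$. Condition on the complement and remove $a$ such users to define $\sigma$. □

*Proposition 1.* Assume the hypotheses of Lemma 1, and let $a,W\ge0$ be integers with $\Pr_z[a\le K\le a+W]\ge0.99$. For integers $1\le s\le1/\epsilon$ and

$$L\ge10^4\max\left\{\frac{a+s^2}{z},\ \frac{W^2(1-z)}{z},\ W\right\},$$

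some dataset of at most $n$ bits has MSE at least $\lfloor n/(3L)\rfloor s^2/100$. If $W=0$, the dataset can have exactly $n$ bits.

*Proof.* Let $\Delta$ have the law of $K-a$ under $\Pr_z$, conditioned on $[0,W]$. A *block of type $b$* consists of $L+\Delta+(1-b)s$ zeros and $L+bs$ ones. It has at most $3L$ users.

Take $\sigma$ from Lemma 2b) for $\mu_0$ and $y=z$. Four replacements turn $\sigma*\mu_1^L*P_b$ into the law of the view of a block of type $b$:

1. Condition $K$ on $[a,a+W]$. This costs at most $0.01$ in TV.
2. Replace $\sigma*\tilde\mu_0^a$ by $\mu_0^L$. This costs at most $0.0004$.
3. Replace the remaining tilted zeros, at most $W+s$ of them, by real zeros. By Lemma 2a), this costs at most $0.01$.
4. Replace the at most $s$ tilted ones by real ones, using $y=z/3$. This costs at most $0.009$.

The two block views are therefore at distance at most $0.9+2(0.03)=0.96$. For a fair bit $b$ with posterior probability $\pi$, this means $\mathbb E\min(\pi,1-\pi)\ge0.02$. Hence $\mathbb E[\pi(1-\pi)]\ge0.01$.

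Draw $\lfloor n/(3L)\rfloor$ independent blocks with fair types, and give the server each block's view separately. The block sums remain conditionally independent, and each has expected posterior variance at least $s^2/100$. These variances add, and their sum bounds the average MSE of every estimator from below.

If $W=0$, all blocks have the same size, and we can pad the dataset to $n$ with a fixed number of zeros. □

### C. The Error Bound

Proposition 1 needs a concentrated tilted population. We can always find one by decreasing $z$ slightly.

*Theorem 1.* Let $0\le\gamma<1$, $0<\eta\le1$ and $\delta\le\epsilon\gamma^{1+\eta}/100$. Every $(\epsilon,\delta)$-DP protocol satisfies

$$\mathrm{Err}(n)\ge c\,\eta\,\rho_\gamma\,n-\epsilon^{-2}\qquad\text{for all }n.$$

In particular, pure DP implies $\mathrm{Err}(n)\ge c\rho_0n-\epsilon^{-2}$.

*Proof.* Fix $z_*\in(0,1)$ with $G(z_*)\ge\gamma$, and put $m_*=m(z_*)$ and $\chi_*=1/z_*-1$. With $z=1/(1+\chi)$, we have $dm/d\chi=-z\,\mathrm{Var}_z(N)$. The mean value theorem on $[\chi_*,(1+\eta)\chi_*]$ gives a point where $z\,\mathrm{Var}_z(N)\le m_*/(\eta\chi_*)$. Since $\chi z=1-z$, this point satisfies

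$$(1-z)\mathrm{Var}_z(N)\le2m_*/\eta,\qquad\max\{z_*/2,\ z_*^{1+\eta}\}\le z\le z_*.$$

By Jensen's inequality, $G(z)\ge G(z_*)^{1+\eta}\ge\gamma^{1+\eta}$, so Lemma 1 applies.

Let $[a,a+W]$ consist of the integers in $[0,200m_*]$ that lie within 15 standard deviations of $\mathbb E_z[K]$. By the Markov and Chebyshev inequalities, this interval has probability at least $0.99$. Moreover, $a,W\le200m_*$ and $W^2(1-z)\le1800m_*/\eta$.

Take $s=\lfloor\min\{1/\epsilon,\sqrt{m_*}\}\rfloor$. Proposition 1 applies with $L\le Cm_*/(\eta z_*)$. Since $s^2/m_*\ge\frac1{4(1+\epsilon^2m_*)}$,

$$\mathrm{Err}(n)\ge\frac{ns^2}{300L}-\epsilon^{-2}\ge\frac{c\,\eta\,z_*\,n}{1+\epsilon^2m_*}-\epsilon^{-2}.$$

Taking the supremum over $z_*$ finishes the proof. □

## V. A Matching Multi-Message Protocol

Each user becomes a *helper* with probability $q=\Theta(\rho_0)$ and then sends only noise. Every other user sends its bit together with a random *flood* of cancelling pairs. We choose the flood so that every possible view is best explained by a population containing many helpers.

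### A. The Protocol

Assume $\rho_0\le2^{-48}$. Choose $q=2^{-J}\in[2^{46}\rho_0,2^{47}\rho_0)$ with $J$ an integer, so $q\le1/2$. Set

$$\alpha=e^{-\epsilon/2},\qquad h=\lceil4/\epsilon^2\rceil,\qquad B=2^{26},\qquad z_j=2^jq\quad(j\ge0).$$

For $0\le j\le J$, let $k_j$ be the largest maximizer of $p_k(z_j/B)^k$. The sequence $k_j$ is nondecreasing, because increasing $z_j$ favors larger $k$. Put $T_0=0$, $T_j=4^jk_{j-1}$ for $1\le j\le J$, and $T_j=\infty$ for $j>J$.

The law $\text{Pólya}(r,\alpha)$ has generating function $((1-\alpha)/(1-\alpha u))^r$.

**Algorithm 1:** Randomizer on input $x\in\{0,1\}$.

1. Draw a level $j$. It is $0$ with probability $q$, and is $j\in\{1,\ldots,J\}$ with probability $z_j/2$.
2. If $j=0$, act as a helper and set $F=0$. Independently for each sign $\pm1$, send $\mathrm{Bernoulli}(1/2)+\text{Pólya}(1/h,\alpha)$ copies of that sign, with the two summands independent.
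3. If $j\ge1$, draw $X>0$ with density $2/(1+y)^3$ and set $F=\lceil T_jX\rceil$. Send $F+x$ copies of $+1$ and $F$ copies of $-1$.

**Algorithm 2:** Analyzer. Output the sum of all messages divided by $1-q$.

### B. Properties of the Flood

Let $\phi$ be the mass function of $F$, so that $\phi(0)=q$.

*Lemma 3.* The following hold.

a) $2^{16+j}h\le k_j\le\mathbb E[N]+1$ for $0\le j\le J$.

b) $\phi(1)\le\epsilon q/8$, $\phi$ is nonincreasing, and $\phi(t)\le(t'/t)^3\phi(t')$ for $1\le t\le t'$.

c) $\Pr[F\le T_j]\ge3z_j/4$ for $0\le j\le J$, and $\mathbb E[e^{-F/T_j}]\le2z_j$ for $j\ge1$.

*Proof.* a) Put $y=z_j/(2B)$. Maximality of $k_j$ gives $\Pr_y[K=k_j+i]\le2^{-i}$, so $m(y)\le k_j+3$. By (1), $m(y)\ge(y/\rho_0-1)/\epsilon^2$. Hence $k_j\ge(2^{19+j}-4)/\epsilon^2\ge2^{16+j}h$. Maximality also gives $p_{k_j-i}\le2^{-i}$, so $\mathbb E[K]\ge k_j-2$.

b) For $t\ge1$, level $j$ contributes

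$$z_j\int_{t-1}^t\frac{T_j^2}{(T_j+y)^3}\,dy\le\frac{z_j}{T_j}$$

to $\phi(t)$, and this contribution decreases in $t$. Thus $\phi(1)\le\sum_{j=1}^Jz_j/T_j\le q/k_0\le\epsilon q/8$. Since $T_j+y\ge t$ on the interval, shifting $y$ by $t'-t$ divides the integrand by at most $(t'/t)^3$.

c) The level is at most $j$ with probability $z_j$, and $\Pr[X\le1]=3/4$. This gives the first claim. The second is trivial for $j\ge J$. For $j<J$, the levels up to $j$ contribute at most $z_j$. Each level $i>j$ contributes at most $(z_i/T_i)\sum_{t\ge1}e^{-t/T_j}\le z_iT_j/T_i\le2^{j-i}z_j$. □

For a total flood $t\ge0$, let $j(t)$ be the largest $j\le J$ with $k_jT_j\le t$, and put $\kappa(t)=k_{j(t)}$. Writing $j=j(t)$ and $\kappa=\kappa(t)$, we have

$$\kappa T_j\le t\le\kappa T_{j+2}/4.\tag{3}$$

Indeed, if $j+2\le J$, then $t<k_{j+1}T_{j+1}=\kappa T_{j+2}/4$. Otherwise $T_{j+2}=\infty$.

The next lemma says that $\kappa(t)$ users, of whom $h$ are helpers, explain a total flood $t$ far better than any small population does.

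*Lemma 4.* For $t\ge0$, $\kappa=\kappa(t)$ and $0\le k\le\kappa/2$,

$$p_k\,\phi^{*k}(t)\le128^{-\kappa}\,p_\kappa\,q^h\,\phi^{*(\kappa-h)}(t).$$

*Proof.* Write $j=j(t)$ and $z=z_j$. For $k,t\ge1$, one of the $k$ floods is at least $t/k$. Lemma 3, Markov's inequality and (3) give

$$\begin{aligned}\phi^{*k}(t)&\le k\,\phi(\lceil t/k\rceil)\Pr[F_1+\dots+F_{k-1}\le t]\\&\le k^4\phi(t)\,e^{t/T_{j+2}}(8z)^{k-1}\le\frac{\phi(t)}z\,e^\kappa(40z)^k,\end{aligned}$$

where we used $k^4\le5^k$. The final bound also holds for $t=0$, where $z=q$ and $\phi^{*k}(0)=q^k$. It is trivial for $k=0<t$.

For the other side, let the first $\kappa-h-1$ floods be at most $T_j$. By (3), the last flood can complete the total to $t$. By monotonicity, it does so with probability at least $\phi(t)$. Since $(q/z)^h=2^{-jh}\ge2^{-\kappa}$,

$$q^h\phi^{*(\kappa-h)}(t)\ge q^h\phi(t)(3z/4)^{\kappa-h-1}\ge\frac{\phi(t)}z(3z/8)^\kappa.$$

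Finally, $p_k(z/B)^k\le p_\kappa(z/B)^\kappa$. Therefore

$$\frac{p_k\phi^{*k}(t)}{p_\kappa q^h\phi^{*(\kappa-h)}(t)}\le(40B)^k\left(\frac{8e}{3B}\right)^\kappa\le\left(\frac{2560}B\right)^{\kappa/2}\le128^{-\kappa}.\qquad\square$$

### C. Privacy and Accuracy

Represent the law of a view by a power series in which $u$ marks a message $+1$ and $v$ marks a message $-1$. Write $\preceq$ for coefficientwise inequality. It is preserved under multiplication by a nonnegative series. Define

$$\Gamma=\frac1{(1-\alpha u)(1-\alpha v)},\qquad H=\frac{(1+u)(1+v)}4\left((1-\alpha)^2\Gamma\right)^{1/h},\qquad\Phi=\sum_{t\ge1}\phi(t)(uv)^t.$$

A helper has series $H$, and a user with bit $x$ has series $R_x=qH+u^x\Phi$. Geometric decay of the coefficients of $\Gamma$, and monotonicity of $\phi$, give

$$u\Gamma\preceq\alpha^{-1}\Gamma,\qquad v\Gamma\preceq\alpha^{-1}\Gamma,\qquad\Phi\preceq\phi(1)uv+uv\Phi.\tag{4}$$

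We have $2^h\ge16/\epsilon^2$, $(1-\alpha)^2\ge\epsilon^2/9\ge2^{-h}$ and $\alpha^{-2}\le3$. Also $1\preceq\Gamma^r\preceq\Gamma$ for $0\le r\le1$. Consequently,

$$H\succeq\frac{(1+u)(1+v)}8,\qquad H^h\succeq8^{-h}\Gamma,\qquad u^SH^\ell\preceq3^{S+\ell}\Gamma\quad(S\ge0,\ 0\le\ell\le h).\tag{5}$$

Fix the other users' bits. Their joint messages have series $Q=\mathbb E_M\prod_{i\in M}R_{x_i}$.

*Lemma 5.* $uQ\preceq e^\epsilon Q$ and $vQ\preceq e^\epsilon Q$.

*Proof.* Classify outcomes by the number $k$ of other participants, their total flood $t$, and their number $\ell$ of helpers. Write $Q=Q_0+Q_1+Q_2$, where

- $Q_0$ collects the outcomes with $\ell\ge h$;
- $Q_1$ collects those with $\ell<h$ and $k\le\kappa(t)/2$;
- $Q_2$ collects those with $\ell<h$ and $k>\kappa(t)/2$.

Given $M$ and all floods, the series is $(uv)^tu^SH^\ell$. Here $S\le k-\ell$ is the sum of the non-helpers' bits. We show that $Q_1$ and $Q_2$ are each $\preceq2^{-h}Q$.

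*Small populations.* For either bit $x$, (4) and (5) give

$$(q+\Phi)\Gamma\preceq(q+q\,uv+uv\Phi)\Gamma\preceq(4q+3u^x\Phi)\Gamma\preceq32R_x\Gamma.$$

For $k\ge h$ users with arbitrary bits, keep only the helper term for the first $h$ and apply this inequality to the rest:

$$\prod_iR_{x_i}\succeq32^{-k}q^h(q+\Phi)^{k-h}\Gamma.$$

Average over $M$, expand in powers of $uv$, and for each $t$ keep only $k=\kappa(t)$. This yields

$$Q\succeq\Gamma\sum_t(uv)^t\,32^{-\kappa(t)}p_{\kappa(t)}\,q^h\phi^{*(\kappa(t)-h)}(t).$$

On the other hand, (5) gives

$$Q_1\preceq\Gamma\sum_t(uv)^t\sum_{k\le\kappa(t)/2}3^kp_k\phi^{*k}(t).$$

Since $\sum_{k\le\kappa/2}3^k\le2^\kappa$ and $\kappa\ge h$, Lemma 4 implies $Q_1\preceq2^{-h}Q$.

*Large populations.* Fix $M$ and $t$ with $k=|M|>\kappa(t)/2$, and put $j=j(t)$. Then $k>2^{15+j}h$. If $t=0$, all $k$ users are helpers and there is no contribution to $Q_2$. So assume $t\ge1$.

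A flood vector $\mathbf F$ with total $t$ and $\ell$ zeros has weight

$$\omega(\mathbf F)=(uv)^tu^SH^\ell\prod_{i\in M}\phi(F_i).$$

Let $Y_\ell$ be the sum of these weights. We claim that $Y_\ell\preceq\frac12Y_{\ell+1}$ for $\ell<2h$.

Let $i^*$ be the first index with the largest flood. Call $i\ne i^*$ *eligible* if $1\le F_i\le2t/k$. Fewer than $k/2$ floods exceed $2t/k$, so at least $k/2-2h\ge k/4$ indices are eligible.

For an eligible $i$, form $\mathbf F'$ by moving all of $F_i$ to $i^*$, so that $i$ becomes a helper. Lemma 3b) gives $\phi(F_{i^*})\le8\phi(F_{i^*}+F_i)$, and (5) gives $u^{x_i}\preceq8H$. Hence

$$\omega(\mathbf F)\preceq64\,\frac{\phi(F_i)}q\,\omega(\mathbf F').$$

The maximum of $\mathbf F'$ is attained only at $i^*$. Thus $(\mathbf F,i)$ is determined by $\mathbf F'$, one of its $\ell+1\le2h$ zeros, and the value $F_i$. By (3), this value is at most $T_{j+2}$. By Lemma 3c), $\Pr[F\le T_{j+2}]\le2e\,z_{j+2}\le22\cdot2^jq$. Summing over all eligible pairs gives

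$$\frac k4\,Y_\ell\preceq64\cdot2h\cdot22\cdot2^j\,Y_{\ell+1}.$$

As $k>2^{15+j}h$, the claim follows. Therefore $\sum_{\ell<h}Y_\ell\preceq2^{-h}Y_{2h}$. Summing over $t$ and averaging over $M$ gives $Q_2\preceq2^{-h}Q$.

*Combining the bounds.* Since $2^{1-h}\le\epsilon/8$, we have $(1-\epsilon/8)Q\preceq Q_0\preceq Q$. The series $Q_0$ is $\Gamma$ times a nonnegative series. By (4), both $uQ$ and $vQ$ are therefore $\preceq e^{\epsilon/2}(1-\epsilon/8)^{-1}Q\preceq e^\epsilon Q$. □

*Theorem 2.* If $\rho_0\le2^{-48}$, Algorithms 1 and 2 form an $\epsilon$-DP protocol. On every dataset of $n$ bits, the estimate is unbiased and has variance at most $C\rho_0n$. Each user sends $O(\mathbb E[N]^3)$ one-bit messages in expectation.

*Proof.* The two views have series $R_0Q$ and $R_1Q$. By Lemma 5,

$$R_1Q=qHQ+\Phi\,uQ\preceq e^\epsilon R_0Q.$$

In the other direction, Lemma 3b) and (5) give $\phi(1)uv\preceq\epsilon qH$. With (4) and Lemma 5,

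$$R_0Q\preceq(1+\epsilon)qHQ+u\Phi\,vQ\preceq e^\epsilon R_1Q.$$

This proves pure DP.

Each Pólya variable has variance $\alpha/(h(1-\alpha)^2)\le4/(h\epsilon^2)\le1$. A helper's messages thus have a sum with mean 0 and variance at most $5/2$. A user's messages have a sum with mean $(1-q)x$ and variance at most $7q/2$. The estimate is therefore unbiased, with variance at most $14qn$.

A helper sends $O(1)$ messages in expectation. Since $\mathbb E[X]=1$, any other user sends $O(T_J)$ in expectation. Finally, $T_J\le q^{-2}(\mathbb E[N]+1)$ and $q\ge1/(1+\mathbb E[N])$. □

Combining Theorems 1 and 2 gives, for every population law of finite mean and with absolute constants,

$$\min\left\{1,\ \inf_{\epsilon\text{-DP protocols}}\ \sup_{n\ge1}\frac{\mathrm{Err}(n)}n\right\}=\Theta(\rho_0).$$

### D. Approximate Privacy

*Theorem 3.* Let $\gamma,\eta\in(0,1)$ and $\rho_\gamma\le2^{-48}\eta$. There is an unbiased $(\epsilon,\gamma^{1-\eta})$-DP protocol with $\mathrm{Err}(n)\le C\rho_\gamma n/\eta$ for all $n$.

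*Proof.* Choose $y$ with $G(y)=\gamma$. Inequality (2) with $\theta=1/y$ gives $y^{m(y)}\ge\gamma$. By Markov's inequality,

$$\Pr[N<\eta\,m(y)]\le y^{-\eta m(y)}G(y)\le\gamma^{1-\eta}.$$

Condition on the complementary event. The tilted mean at $z$ becomes at least $\max\{m(z),\eta\,m(y)\}$. Using the first term for $z\ge y$ and the second for $z<y$ shows that the conditioned population has pure index at most $\rho_\gamma/\eta$. Apply Theorem 2 to it, and charge the discarded event to $\delta$. □

## VI. Particular Population Distributions

### A. Binomial and Poisson Populations

*Corollary 1.* If $K$ is binomial or Poisson and $\epsilon^2\mathbb E[N]\ge C$, there is an $\epsilon$-DP protocol whose MSE, averaged over the population, is $O(1/\epsilon^2)$.

*Proof.* For $K\sim\mathrm{Binomial}(r,\beta)$, we have $m(z)=1+r\beta z/(1-\beta+\beta z)$. For $K\sim\mathrm{Poisson}(\lambda)$, we have $m(z)=1+\lambda z$. In both cases $m(z)\ge z\,\mathbb E[N]$, so $\rho_0=1/(1+\epsilon^2\mathbb E[N])$. Apply Theorem 2. □

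Hiding $N$ is essential here. If every user sends the same fixed number of messages, as in [1], the server recognizes the event $N=1$. Pure DP then forces $R$ to be locally $\epsilon$-DP. Each of $n$ independent fair bits retains posterior variance at least $e^\epsilon/(1+e^\epsilon)^2>1/6$, so the MSE is at least $n/6$.

### B. A Larger Population Can Be Worse

Consider two populations drawn from $n$ potential users, given that user 1 participates.

- In population A, each other user joins independently with probability $1/2$.
- In population B, user 1 is alone with probability $2^{1-n}$, and otherwise everyone joins.

Both arise from exchangeable participation. They give user 1 the same chance of being alone, and B stochastically dominates A.

*Corollary 2.* Let $n\ge C/\epsilon^2$. For A, some $\epsilon$-DP protocol has $\mathrm{Err}(n)=O(1/\epsilon^2)$. For B, every $\epsilon$-DP protocol has MSE $\Omega(n)$ on some dataset of exactly $n$ users.

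*Proof.* For A, we have $\rho_0\le2/(\epsilon^2n)$, and Theorem 2 applies. For B, $\Pr_{1/4}[K\ne0]\le2^{n-1}4^{1-n}\le0.01$. Apply Proposition 1 with $z=1/4$, $a=W=0$, $s=1$ and $L=4\cdot10^4$. □

### C. Limits on Improving the Union Bound

The union bound approach of [1, Theorem 5] can use Pólya shares calibrated to $k$ users. It then adds noise of variance $O(n/(\epsilon^2k))$ and charges $\Pr[N<k]$ to $\delta$.

*Corollary 3.* Suppose $\Pr[N\le k]\ge p$, where $e^{-k}\le p<1$, and let $0<\eta\le1$. If $\delta\le\epsilon p^{1+3\eta}/100$, every $(\epsilon,\delta)$-DP protocol satisfies

$$\mathrm{Err}(n)\ge\frac{c\,\eta^2n}{1+\epsilon^2k}-\epsilon^{-2}.$$

*Proof.* Take $z=p^{\eta/k}\ge1/e$. Then $G(z)\ge p^{1+\eta}$. By (2), $m(z)\le\ln G(z)/\ln z\le2k/\eta$. Apply Theorem 1 with $\gamma=p^{1+\eta}$, noting that $(1+\eta)^2\le1+3\eta$. □

Thus, for fixed $\eta$ and $k\ge\max\{\epsilon^{-2},\ln(1/p)\}$, the union bound already has the optimal order of variance per user, up to this change of $\delta$.

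## VII. Dummy Strategies

Following the two methods of [1], suppose the shuffler either adds $d\ge1$ dummy users or pads the number of other users up to $d$. We let each dummy run $R(0)$. The resulting sizes are $N^{\rm na}=N+d$ (non-adaptive) and $N^{\rm ad}=\max\{N,d+1\}$ (adaptive). Let $\rho^{\rm na}$ and $\rho^{\rm ad}$ be their indices at $\gamma=0$.

For either strategy, its index $\rho$ still governs the error under pure DP. Lemma 1 uses only other users holding zeros, so it covers dummies. Adding $d+1$ real zeros to the datasets of Proposition 1 makes the number of dummies constant. Hence $\mathrm{Err}(n+d+1)\ge c\rho n-\epsilon^{-2}$. If $\rho\le2^{-48}$, Theorem 2 gives $\mathrm{Err}(n)\le C\rho(n+d)$.

The experiments in [1] favored non-adaptive dummies for randomized response with tuned dummy sizes. For optimal pure protocols with equal $d$, only adaptive dummies can have an unbounded advantage.

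*Theorem 4.* Let $\Lambda=\log_2(2+2\mathbb E[N]/d)$. Then

$$\tfrac12\,\rho^{\rm ad}\le\rho^{\rm na}\le2\Lambda\,\rho^{\rm ad}.$$

For every $d\ge\epsilon^{-2}$, there are populations with arbitrarily large $\Lambda$ and $\rho^{\rm na}\ge c\Lambda\rho^{\rm ad}$.

*Proof.* Clearly $m^{\rm na}(z)=m(z)+d$. The adaptive tilt reweights $\Pr_z$ by $z^{N^{\rm ad}-N}$. Both this weight and $N^{\rm ad}$ are nondecreasing in $N$. So $m^{\rm ad}(z)\ge\mathbb E_z[N^{\rm ad}]\ge(m(z)+d)/2$, which proves the first inequality.

For the second, $N\le N^{\rm ad}\le N+d$ and two applications of (2) give

$$2^{m^{\rm ad}(z/2)}\le\frac{G^{\rm ad}(z)}{G^{\rm ad}(z/2)}\le\frac{(2/z)^dG(z)}{G(z/2)}\le(2/z)^d\,2^{m(z)}.$$

If $z\ge d/(d+\mathbb E[N])$, it follows that $m^{\rm ad}(z/2)\le\Lambda m^{\rm na}(z)$. Then $z/(1+\epsilon^2m^{\rm na}(z))\le2\Lambda\rho^{\rm ad}$. For smaller $z$, this ratio is at most $1/(1+\epsilon^2(d+\mathbb E[N]))$. That is its limit as $z\to1$, so such $z$ do not affect the supremum.

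For tightness, take $r\ge1$, $y=e^{-2r}$ and $\lambda=rd/y$. Let $K$ be $0$ or $d+\mathrm{Poisson}(\lambda)$, with odds $e^{-\lambda}:1$.

Under the tilt $y$, the second component has odds $y^de^{\lambda y}=e^{-rd}$ and mean $(1+r)d$. Thus $m^{\rm na}(y)\le3d$, and $\rho^{\rm na}\ge y/(4\epsilon^2d)$.

After adaptive padding, the second component has odds $e^{\lambda z}\ge1$ at every tilt $z$. Thus $m^{\rm ad}(z)\ge\lambda z/2$, and $\rho^{\rm ad}\le2/(\epsilon^2\lambda)$. The ratio of the indices is at least $r/8$, while $\Lambda=\Theta(r)$. □

## VIII. Conclusion

The generating function of the population size determines the optimal error per user of pure shuffle private counting, up to absolute constants, whenever that error is at most constant. The server can always tilt the population by discounting views with many messages. A multiscale flood shows that no other attack forces more than a constant factor of additional noise.

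*Discussion:* Several limits remain.

- The constants are very large, so the protocol establishes what is achievable and is not a practical proposal.
- When $\rho_0>2^{-48}$, randomized response matches our lower bound only for constant $\epsilon$.
- The general lower bound is worst-case over population sizes up to $n$. It does not bound the error averaged over the law of $N$.
- For approximate DP, a gap remains between $\delta=\epsilon\gamma^{1+\eta}/100$ in Theorem 1 and $\delta=\gamma^{1-\eta}$ in Theorem 3.
- Theorem 2 covers one execution in which the server sees only the shuffled messages. It gives no guarantee if $N$ is learned separately or the same hidden population is reused.
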